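# ON FINDING STRICT LOCAL MINIMIZERS OF RANDOMLY PERTURBED NONCONVEX PROBLEMS IN POLYNOMIALLY MANY NEWTON STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonconvex objective with Lipschitz Hessian whose linear term contains random noise of size $\sigma$. The feasible set is closed, one feasible point is known, and either the set is bounded or the objective grows enough to confine the search. We give a randomized trust region Newton method which, with probability $1-\delta$, comes within distance $\varepsilon$ of a strict local minimizer of the perturbed problem after polynomially many steps plus $\log_2\log_2(1/\varepsilon)$ further steps. The polynomial depends only on the dimension, $1/\sigma$, $1/\delta$ and bounds on the data. No second order condition, strict complementarity or closeness of the initial point is assumed. In general a step minimizes a quadratic model globally on the feasible part of a small ball, and this may be expensive. Without constraints, or with equality constraints and a fixed number of sign constraints whose gradients are uniformly independent, the number of arithmetic operations is polynomial as well.

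*2020 Mathematics Subject Classification.* Primary 65K05; Secondary 90C30, 90C60.

*Key words and phrases.* nonconvex optimization, K-K-T point, generalized Newton method, smoothed analysis, quadratic convergence.

## 1 Introduction

We study the problem

$$\text{minimize } F_c(x)=f(x)-c^Tx\quad\text{subject to } x\in X,\tag{1}$$

where $f$ is smooth and nonconvex, $X\subset\mathbf R^n$ is closed, and $c$ is a small random vector. An important case is

$$X=\{x\in\mathbf R^n:\ g(x)=0,\ x_1\ge0,\dots,x_q\ge0\},\qquad g:\mathbf R^n\to\mathbf R^m.\tag{2}$$

Saito [12] solves the Karush-Kuhn-Tucker (K-K-T) equations for constraints of this form by a generalized Newton method, in which matrix products replace the inversion of the Jacobian. As is usual in local convergence theory, strict complementarity and a positivity condition on the Hessian are assumed. The initial point must lie in a neighborhood whose size depends on the norm of the inverse Jacobian. Saito points out that second order conditions are hard to verify and that this norm is hard to evaluate. We ask whether, for a typical problem, one can efficiently *reach* a neighborhood in which a local theorem of this kind applies.

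The worst case theory does not provide this. A point with gradient norm $\varepsilon$ can be found with $O(\varepsilon^{-3/2})$ evaluations [11], and this order is optimal if the dimension is unrestricted [3]. Sharp bounds of the same type hold for general feasible sets [4]. For functions with Lipschitz gradient, finding a K-K-T point to exponentially small tolerance is CLS-complete already on a square [9].

On the other hand, the standard regularity conditions hold for almost all perturbations ([8], [14]), although these results give no constants. Spielman and Teng [13] obtained constants for linear programming. Smoothed bounds for standard continuous methods, for instance under Wishart perturbations, are given by Cortild and Cartis [7]. The difficulty with (1) is that there may be exponentially many local minimizers, and the one approached by a method depends on $c$. An estimate for the global minimizer says nothing about that point.

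We prove that a region of quadratic convergence can be reached in polynomially many steps. Throughout we assume bounded derivatives, a known feasible point and a confinement condition. Theorem 1 finds a ball containing a local minimizer with an inverse polynomial growth constant. Theorem 2 deduces a bound of the form

$$\operatorname{poly}(n,L,R,1/\sigma,1/\delta)+\log_2\log_2(1/\varepsilon)$$

for every closed $X$, where $L$ and $R$ bound the data. As in [4], it counts evaluations and globally solved subproblems. Theorem 3 treats (2) under uniform linear independence. It bounds the inverse K-K-T Jacobian at the computed solution by a polynomial and finishes with matrix products only. For fixed $q$, and in particular for unconstrained and equality constrained problems, the arithmetic cost is polynomial too. We know of no earlier bound of this form for general nonconvex problems with only the linear term perturbed, even without constraints.

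The algorithm moves the linear term along a random walk which ends at $c$, and takes one Newton step after each move. The walk does not change the expected value of the objective at the current point. Hence the expected total decrease made by the Newton steps is bounded independently of their number. We show that this forces a local minimizer to be near at most times, and that the noise in $c$ makes the last time of the walk a typical one.

Perturbing the data during a local search is a known heuristic [5], and random paths of well distributed instances are used for polynomial equations in [2]. Lemmas 1 and 6 are continuous forms of the isolation arguments in [1]. Rule II below is a standard trust region step [6], and Lemma 3 is a form of the results of Ulm [15] and Hald [10].

## 2 Preliminaries and Notations

We use the Euclidean norm and its operator norm, and $B(x,\rho)$ is a closed ball. For every $b\in\mathbf R^n$ put $F_b(x)=f(x)-b^Tx$. We are given $x^\circ\in X$, numbers $L,R\ge1$ and numbers $\sigma,\delta\in(0,1]$. Put $\eta=\delta/40$ and $D=B(x^\circ,3R)$.

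**Assumption.** The following conditions hold.

(A1) The function $f$ is $C^2$ near $D$. On $D$ we have $\|\nabla f\|\le L$ and $\|\nabla^2f\|\le L$, and $\nabla^2f$ is $L$-Lipschitz.

(A2) For every $v\in\mathbf R^n$, the total variation distance between the laws of $c$ and $c+v$ is at most $\|v\|/\sigma$.

(A3) There is $\kappa\in(0,L]$ such that $\Pr(\|c\|>\kappa)\le\eta$ and

$$f(x)\ge f(x^\circ)+\kappa\|x-x^\circ\|\quad\text{for all }x\in X\cap D\text{ with }\|x-x^\circ\|\ge R.$$

Condition (A2) holds for the Gaussian law $N(0,\sigma^2I)$ and for the uniform law on a cube of side $\sigma\sqrt n$. The growth condition in (A3) is void if $X$ lies in the interior of $B(x^\circ,R)$.

Put

$$P=\frac{144\,n^2RL}{\eta^4\sigma^2}.$$

For an integer $T\ge P^8$, define

$$\tau=\frac{\eta\sigma}{\sqrt{nT}},\qquad \Delta=P\tau .$$

Then $(P\sqrt T)^{-1}\le\tau\le T^{-1/2}\le P^{-4}$.

The first lemma gives quadratic growth on a set which is chosen before the noise.

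**Lemma 1** *Let $Z\subset D$ be a nonempty compact subset of a ball of radius $\Delta$, and let $b$ be Gaussian with covariance $\tau^2I$ and any mean. Almost surely $F_b$ has a unique minimizer $x^*$ on $Z$. With probability at least $1-\eta$,*

$$F_b(x)\ge F_b(x^*)+P^{-2}\|x-x^*\|^2\qquad(x\in Z).$$

Proof. The function $\varphi(b)=\max_{x\in Z}(b^Tx-f(x))$ is convex, and every minimizer of $F_b$ on $Z$ is a subgradient of $\varphi$ at $b$. Uniqueness follows because $\varphi$ is differentiable almost everywhere.

Fix all coordinates of $b$ except $b_j$, and let $\psi$ be the resulting function of one variable. Its slopes lie in an interval of length $2\Delta$, so the measure $\nu=\psi''$ has mass at most $2\Delta$. Put $A=4nP/\eta$ and

$$U=\{t:\ \nu((t-s,t+s))>As\text{ for some }s>0\}.$$

A compact subset of $U$ is covered by finitely many such intervals with no point in more than two of them. Their total length is at most $8\Delta/A$. Hence

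$$\Pr(b_j\in U)\le \frac{8\Delta}{A\tau\sqrt{2\pi}}\le\frac\eta n.$$

If $b_j\notin U$, then $p_j=\psi'(b_j)$ exists, and $\psi(b_j+s)\le\psi(b_j)+p_js+As^2/2$ for all real $s$.

With probability at least $1-\eta$ this holds for all $j$. Convexity then gives

$$\varphi(b+h)\le\frac1n\sum_j\varphi(b+nh_je_j)\le\varphi(b)+p^Th+\frac{nA}2\|h\|^2,$$

and $p=x^*$. Since $(b+h)^Tx-f(x)\le\varphi(b+h)$ for $x\in Z$, we obtain

$$F_b(x)-F_b(x^*)\ge h^T(x-x^*)-\frac{nA}2\|h\|^2.$$

Take $h=(x-x^*)/(nA)$ and use $2nA\le P^2$. ∎

We now fix the notation for the set (2), where $g$ is continuous. A vector $z\in\mathbf R^q$ is regarded as an element of $\mathbf R^n$ by appending zeros. For $w=(x,y,z)$, the Lagrangian and the K-K-T map are

$$K(w)=F_c(x)+y^Tg(x)-z^Tx,\qquad r(w)=\begin{pmatrix}\nabla_xK(w)\\ g(x)\\ (x_iz_i)_{i\le q}\end{pmatrix}.$$

Let $W(x)=\{i\le q:x_i\le1/L\}$. Let $G(x)$ be the $m\times n$ Jacobian $\nabla g(x)$ with the columns in $W(x)$ replaced by zero. The next condition, a uniform form of linear independence, is not needed for Theorems 1 and 2.

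(A4) The set $X$ is given by (2), and $\|x^\circ\|\le R$. For every unit vector $u\in\mathbf R^m$, the function $u^Tg$ satisfies (A1), and

$$\|G(x)^Tu\|\ge1/L\quad\text{for all }x\in D\text{ with }\|g(x)\|\le1/L,\ x_1,\dots,x_q\ge0 .$$

At such a point put $G^+=G^T(GG^T)^{-1}$. Then

$$\nabla g(x)\,G^+(x)=I,\qquad\|G^+(x)\|\le L,\qquad\text{the rows of }G^+(x)\text{ in }W(x)\text{ vanish}.\tag{3}$$

Whenever (A4) is used we take $T=\lceil P^{C_0}\rceil$, with a sufficiently large absolute constant $C_0$. We write $a\lesssim a'$ if $a\le P^Ca'$ for an absolute constant $C$ which does not depend on $C_0$. Thus a quantity $\lesssim\tau^{1/2}$ becomes smaller than any prescribed power of $1/P$ when $C_0$ is large. Put

$$Y_\tau=\{x\in B(x^\circ,2R+3\Delta):\ \|g(x)\|\le\tau^3,\ x_1,\dots,x_q\ge0\}.$$

**Lemma 2** *Assume* (A4). *Let $x\in Y_\tau$ and $\|u_0-x\|\le2\Delta$, and let $(u_0)_i\ge0$ for $i\in W(x)$. The iterates*

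$$u_{j+1}=u_j-G^+(x)g(u_j)\tag{4}$$

*satisfy the sign constraints, $\|g(u_j)\|\le2^{-j}\|g(u_0)\|$ and $\|u_j-u_0\|\le2L\|g(u_0)\|$. They converge to a point of $X$.*

Proof. We have $\|g(u_0)\|\le3L\Delta$. The ball $B(x,8L^2\Delta)$ lies in $D$, and on it

$$\|\nabla g(\cdot)-\nabla g(x)\|\le8L^3\Delta\le1/(2L).$$

By (3), a step inside this ball has length at most $L\|g(u_j)\|$ and reduces $\|g\|$ by at least one half. Induction gives both estimates and shows that the iterates stay in the ball. The coordinates in $W(x)$ do not change. The other constrained coordinates stay above $1/L-8L^2\Delta>0$. ∎

We shall use the generalized Newton method with one inner step:

$$w^{(k+1)}=w^{(k)}-V^{(k)}r(w^{(k)}),\qquad V^{(k+1)}=V^{(k)}\big[2I-J^{(k+1)}V^{(k)}\big],\tag{5}$$

where $J^{(k)}=\nabla r(w^{(k)})$.

**Lemma 3** *Let $r(w^*)=0$ and $\|\nabla r(w^*)^{-1}\|\le M_1$. Let $\nabla r$ be $M_2$-Lipschitz on a ball with center $w^*$ which contains $w^{(0)}$, where $M_1,M_2\ge1$. If $M_1M_2\|w^{(0)}-w^*\|$ and $\|I-V^{(0)}J^{(0)}\|$ are at most $1/162$, then $\|w^{(k)}-w^*\|\le2^{-2^k}$ for all $k$.*

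Proof. Put $a_k=M_1M_2\|w^{(k)}-w^*\|$, $\theta_k=\|I-V^{(k)}J^{(k)}\|$ and $\alpha_k=\max(a_k,\theta_k)$. Suppose that $\alpha_k\le1/162$ and that $w^{(k)}$ lies in the ball. Then $\|(J^{(k)})^{-1}\|\le2M_1$ and $\|V^{(k)}\|\le4M_1$. Taylor's formula gives

$$a_{k+1}\le\theta_ka_k+2a_k^2\le a_k.$$

Since $I-V^{(k+1)}J^{(k+1)}=(I-V^{(k)}J^{(k+1)})^2$, we also have $\theta_{k+1}\le(\theta_k+8a_k)^2$. Thus $81\alpha_{k+1}\le(81\alpha_k)^2$, and the claim follows by induction. ∎

## 3 Algorithm by a Random Walk of the Linear Term

A *step rule* consists of a set $Y$ with $x^\circ\in Y\subset B(x^\circ,2R+3\Delta)$ and a measurable map $S(x,b)\in Y$, defined for $x\in Y\cap B(x^\circ,2R)$ and $b\in\mathbf R^n$. We require:

(S1) $\operatorname{dist}(u,X)\le\tau^2/(2L)$ for all $u\in Y$;

(S2) $F_b(S(x,b))\le\min_{X\cap B(x,\Delta)}F_b+\tau^2$ whenever $\|b\|\le\kappa$.

We use two such rules. Ties are always broken by a fixed measurable choice.

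**Rule I** (any closed $X$). Let $Y=X\cap B(x^\circ,2R+3\Delta)$. Let $S(x,b)$ minimize the second order Taylor polynomial of $F_b$ at $x$ over $X\cap B(x,\Delta)$.

**Rule II** (under (A4)). Let $Y=Y_\tau$ and $\rho\in\{\Delta,\Delta/4\}$. If $\|\nabla F_b(x)\|>2L$, put $S_\rho(x,b)=x$. Otherwise put

$$y(x,b)=-G^+(x)^T\nabla F_b(x),\qquad \ell=F_b+y(x,b)^Tg,$$

$$Q(d)=\nabla\ell(x)^Td+\tfrac12d^T\nabla^2\ell(x)d,$$

where the multiplier in $\ell$ is held fixed. Consider the subproblem

$$\text{minimize }Q(d)\quad\text{subject to }\nabla g(x)d=0,\quad x_i+d_i\ge0\ (i\in W(x)),\quad\|d\|\le2\rho.\tag{6}$$

Find a feasible $d$ whose value exceeds by at most $\tau^3$ the least value among feasible vectors of norm at most $3\rho/2$. Run (4) from $u_0=x+d$ until $\|g(u_j)\|\le\tau^3$, and call the result $S_\rho(x,b)$. Put $S=S_\Delta$.

**Lemma 4** *Rules* I *and* II *are step rules. For Rule* II *we have $\|S_\rho(x,b)-x\|\le3\rho$. If $\|b\|\le\kappa$, we also have*

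$$F_b(S_\rho(x,b))-\min_{X\cap B(x,\rho)}F_b\lesssim\tau^3.\tag{7}$$

Proof. For Rule I, the Taylor error is at most $L\Delta^3/6\le\tau^2/2$, which gives (S2). Condition (S1) is trivial.

For Rule II, Lemma 2 with $u_0=x$ shows that every point of $Y_\tau$ is within $2L\tau^3$ of $X$. This gives (S1). Since $\|g(x+d)\|\le\tau^3+2L\rho^2$, the output has the form

$$v=x+d+e,\qquad e\in\operatorname{range}G^+(x),\quad\|e\|\lesssim\tau^2,\quad\|g(v)\|\le\tau^3,\tag{8}$$

with $d$ feasible for (6). In particular $\|v-x\|\le3\rho$ and $v\in Y_\tau$.

Every $v\in X\cap B(x,\rho)$ also has the form (8), with $\|d\|\le3\rho/2$. Indeed, take $e=G^+(x)\nabla g(x)(v-x)$, and use (3) together with

$$\|\nabla g(x)(v-x)\|\le\tau^3+L\rho^2/2.$$

Now let $\|b\|\le\kappa$. Then $\|\nabla F_b(x)\|\le2L$ and $\|y(x,b)\|\le2L^2$. By (3), $G^+(x)^T\nabla\ell(x)=0$, so $\nabla\ell(x)^Te=0$. For every point of the form (8), Taylor's formula for $\ell$ therefore gives

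$$|F_b(v)-F_b(x)-Q(d)|\lesssim\tau^3.$$

This proves (7), and hence (S2). ∎

**Algorithm.** Fix a step rule and the integer $T$.

Step 1. Independently of $c$ and of each other, draw $N$ uniformly from $\{1,\dots,T\}$ and standard Gaussian vectors $\xi_1,\dots,\xi_T$. Put

$$c_t=c-\tau(\xi_{t+1}+\dots+\xi_N)\qquad(0\le t\le N).$$

Step 2. Put $x^{(0)}=x^\circ$. For $t=1,\dots,N-1$, consider those of the three points

$$x^{(t-1)},\qquad x^\circ,\qquad S(x^{(t-1)},c_t)$$

which lie in $B(x^\circ,2R)$. Let $x^{(t)}$ be one of them with the least value of $F_{c_t}$. Put $\bar x=x^{(N-1)}$ and $Z=X\cap B(\bar x,\Delta)$. (*cf.* Theorem 1)

Step 3 (Rule I). Put $u^{(0)}=\bar x$. For $k\ge0$, let $u^{(k+1)}$ minimize over $Z$ the second order Taylor polynomial of $F_c$ at $u^{(k)}$. (*cf.* Theorem 2)

Step 3′ (Rule II). Put $\hat x=S_{\Delta/4}(\bar x,c)$ and $\hat y=y(\hat x,c)$. Let $\hat z$ consist of the first $q$ entries of $\nabla F_c(\hat x)+\nabla g(\hat x)^T\hat y$, and put $w^{(0)}=(\hat x,\hat y,\hat z)$. Starting from

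$$V=(J^{(0)})^T/\operatorname{tr}\big((J^{(0)})^TJ^{(0)}\big),$$

repeat $V\leftarrow V(2I-J^{(0)}V)$ for $\lceil C_1\log P\rceil$ steps, where $C_1$ is a large absolute constant chosen after $C_0$. Call the result $V^{(0)}$ and run (5). (*cf.* Theorem 3)

**Remark.** Since $F_{c_t}(x)=F_c(x)+\tau(\xi_{t+1}+\dots+\xi_N)^Tx$, the algorithm uses only the perturbed objective. It does not need $f$ and $c$ separately, or the law of $c$.

## 4 Quadratic Convergence after Polynomially Many Steps

Probabilities refer to $c$ and to the random choices of Step 1. Every quantity in the algorithm is a function of $(c_0,N,\xi_1,\dots,\xi_T)$, because

$$c_t=c_0+\tau(\xi_1+\dots+\xi_t).\tag{9}$$

In the algorithm, the *end* point $c_N$ has the law of $c$ and is independent of $(N,\xi)$. In the *forward experiment* we instead let the *initial* point $c_0$ have this law and be independent of $(N,\xi)$. We then define $c_t$ by (9) and $x^{(t)}$ by Step 2 for all $t\le T$.

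**Lemma 5** *The probabilities of any event in the algorithm and in the forward experiment differ by at most $\eta$.*

Proof. Given $(N,\xi)$, the two laws of $c_0$ differ by a translation by $v=\tau(\xi_1+\dots+\xi_N)$. By (A2), the total variation distance of the joint laws is at most

$$\mathbf E\|v\|/\sigma\le\tau\sqrt{nT}/\sigma=\eta.\qquad∎$$

The following theorem is the main step.

**Theorem 1** *Assume* (A1)-(A3), *and use any step rule with $T\ge P^8$. With probability at least $1-33\eta$, we have $\|c\|\le\kappa$ and there is $x^*\in Z$ such that*

$$\|x^*-\bar x\|\le\Delta/4,\qquad F_c(x)\ge F_c(x^*)+P^{-2}\|x-x^*\|^2\quad(x\in Z).\tag{10}$$

*In particular, $x^*$ is a strict local minimizer of* (1).

Proof. By Lemma 5, it suffices to prove the statement for $c_N$ in the forward experiment, with probability at least $1-32\eta$. In that experiment

$$\Pr(\|c_0\|>\kappa)\le\eta,\qquad\Pr(\|c_N\|>\kappa)\le2\eta.\tag{11}$$

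(a) *A typical step makes little progress.* Put

$$\gamma_t=F_{c_t}(x^{(t-1)})-F_{c_t}(x^{(t)})\ge0,\qquad\Phi_t=F_{c_t}(x^{(t)})-F_{c_t}(x^\circ).$$

Then $\Phi_0=0$ and

$$\Phi_t-\Phi_{t-1}=-\gamma_t-\tau\xi_t^T(x^{(t-1)}-x^\circ).$$

Condition on a value of $c_0$ with $\|c_0\|\le\kappa$. Since $\xi_t$ is independent of $x^{(t-1)}$, the last term has mean zero. Therefore

$$\sum_{t=1}^T\mathbf E\gamma_t=-\mathbf E\Phi_T\le2R\,(L+\mathbf E\|c_T\|)\le2R(L+\kappa+\eta\sigma)\le6RL.$$

The time $N$ is uniform and independent of the process, and $1/T=n\tau^2/(\eta\sigma)^2$. Put $\Theta=nRL/(\eta^3\sigma^2)\ge1$. Markov's inequality and (11) give, without conditioning,

$$\Pr(\gamma_N>6\Theta\tau^2)\le2\eta.\tag{12}$$

(b) *Little progress is available in the trust region.* Put

$$\Gamma=F_{c_N}(\bar x)-\min_ZF_{c_N}.$$

The set $Z$ is nonempty by (S1). Suppose that $\|c_N\|\le\kappa$, so that $F_{c_N}$ is $2L$-Lipschitz on $D$. Then (S1) gives $\Gamma\ge-\tau^2$.

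Let $u=S(\bar x,c_N)$. If $u\in B(x^\circ,2R)$, then $F_{c_N}(x^{(N)})\le F_{c_N}(u)$. Otherwise a nearest point $\tilde u\in X$ to $u$ lies in $D$ and satisfies $\|\tilde u-x^\circ\|\ge R$. In that case (A3) and (S1) give

$$F_{c_N}(x^{(N)})\le F_{c_N}(x^\circ)\le F_{c_N}(\tilde u)\le F_{c_N}(u)+\tau^2.$$

In both cases (S2) implies $\Gamma\le\gamma_N+2\tau^2$. By (11) and (12),

$$\Pr(\Gamma>8\Theta\tau^2)\le4\eta.\tag{13}$$

(c) *The minimizer on $Z$ is far from the boundary of the ball.* The vector $\xi_N$ is standard Gaussian and independent of $(c_{N-1},\bar x)$. By Lemma 1, $F_{c_N}$ almost surely has a unique minimizer $x^*$ on $Z$, and the growth inequality in (10) fails with probability at most $\eta$. Put $d=x^*-\bar x$.

Let $\zeta$ be a further independent standard Gaussian vector, and put

$$s=\tfrac12\sqrt{\eta/n},\qquad\xi'=\sqrt{1-s^2}\,\xi_N+s\zeta.$$

Define $\Gamma'$ as $\Gamma$, with $c_{N-1}+\tau\xi'$ in place of $c_N$. The vector $\xi'$ is again standard Gaussian and independent of $(c_{N-1},\bar x)$. Hence $\Gamma'$ has the same law as $\Gamma$. Using $x^*$ as a trial point, we get

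$$\Gamma'\ge\Gamma+\tau(\xi'-\xi_N)^Td\ge\Gamma+\tau\big(s\,\zeta^Td-s^2\|\xi_N\|\,\|d\|\big).$$

Let $\mathcal E$ be the event that $\|d\|>\Delta/4$, $\|c_N\|\le\kappa$ and $\|\xi_N\|\le1/(2s)$. Given all variables other than $\zeta$, the inequality $\zeta^Td\ge\|d\|$ has probability greater than $1/7$. If it holds together with $\mathcal E$, then

$$\Gamma'>-\tau^2+\tau s\Delta/8=(sP/8-1)\tau^2\ge8\Theta\tau^2,$$

because $sP/8\ge9\Theta$. Thus (13) gives $\Pr(\mathcal E)\le28\eta$.

Finally, $\Pr(\|\xi_N\|>1/(2s))\le4s^2n=\eta$. The total probability of failure is at most $28\eta+2\eta+\eta+\eta=32\eta$. ∎

The growth constant in (10) does not depend on $\tau$, while the radius of the ball is proportional to $\tau$. This is why the ball is small enough for Newton's method.

**Theorem 2** *Let $X$ be any closed set and assume* (A1)-(A3). *Use Rule* I *with $T=\lceil P^8\rceil$. With probability at least $1-\delta$, there is a strict local minimizer $x^*$ of* (1) *such that, for all $k\ge0$,*

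$$\|u^{(k+1)}-x^*\|\le P^3\|u^{(k)}-x^*\|^2,\qquad\|u^{(k)}-x^*\|\le2^{-2^k}.$$

*Thus distance $\varepsilon\le1/4$ is reached after at most*

$$\lceil P^8\rceil+\lceil\log_2\log_2(1/\varepsilon)\rceil$$

*globally solved quadratic subproblems. Each uses a bounded number of evaluations of $F_c$ and its first two derivatives.*

Proof. Suppose that (10) holds, and put $a_k=\|u^{(k)}-x^*\|$. Let $h$ be $F_c$ minus its second order Taylor polynomial at $u^{(k)}$. On the segment from $x^*$ to $u^{(k+1)}$,

$$\|\nabla h\|\le\tfrac L2(a_k+a_{k+1})^2\le L(a_k^2+a_{k+1}^2).$$

Since $u^{(k+1)}$ minimizes the Taylor polynomial on $Z$, we have

$$P^{-2}a_{k+1}^2\le F_c(u^{(k+1)})-F_c(x^*)\le h(u^{(k+1)})-h(x^*)\le L(a_k^2+a_{k+1}^2)\,a_{k+1}.$$

Moreover $La_{k+1}\le2L\Delta\le P^{-2}/2$. Hence $a_{k+1}\le2LP^2a_k^2\le P^3a_k^2$. The second estimate follows from $P^3a_0\le P^3\Delta/4\le1/4$. ∎

We turn to the K-K-T equations. Assume (A4), and let $x^*\in Y_\tau$ be a local minimizer of $F_b$ on $X$, where $\|b\|\le\kappa$. The active sign constraints belong to $W(x^*)$, so by (3) the active gradients are linearly independent. There are therefore unique multipliers $y^*$ and $z^*\ge0$. Multiplying the stationarity equation by $G^+(x^*)^T$ gives $y^*=y(x^*,b)$. For $\ell=F_b+(y^*)^Tg$ we obtain

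$$\|y^*\|\le2L^2,\qquad\nabla\ell(x^*)=z^*,\qquad\|\nabla^2\ell\|\le3L^3\ \text{ on }D.\tag{14}$$

The last increment of the walk also yields strict complementarity.

**Lemma 6** *Assume* (A1)-(A4), *use Rule* II, *and put $\beta=\tau/P^8$. The probability that the conclusion of Theorem* 1 *holds but $x_i^*+z_i^*\le\beta$ for some $i\le q$ is at most $2\eta$.*

Proof. Fix $\bar x$. Call $b$ *bad for $i$* if $\|b\|\le\kappa$ and $F_b$ has a minimizer $x^*$ on $Z$ with $\|x^*-\bar x\|\le\Delta/4$ and $x_i^*+z_i^*\le\beta$. We show that two such vectors on a line parallel to $e_i$ are close together.

Let $b$ be bad for $i$. Then $i\in W(x^*)$. Put

$$d=2\beta\big(e_i-G^+(x^*)\nabla g(x^*)e_i\big).$$

By (3), $\nabla g(x^*)d=0$ and $\|d\|\le4L^2\beta$. Apply Lemma 2 with base point $x^*$ and $u_0=x^*+d$. As $\|g(u_0)\|\le L\|d\|^2/2$, the limit $v\in X$ satisfies $\|v-x^*\|\le8L^2\beta$. In particular $v\in Z$. On the coordinates in $W(x^*)$, the vector $v-x^*$ agrees with $2\beta e_i$. By (14),

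$$F_b(v)-F_b(x^*)=\ell(v)-\ell(x^*)\le2\beta z_i^*+\tfrac32L^3(8L^2\beta)^2\le98L^7\beta^2.$$

Suppose that $b+he_i$, where $h>0$, is also bad for $i$, with minimizer $x'$. Since $x_i'\le\beta$ and $v_i\ge2\beta$,

$$F_b(x^*)-h\beta\le F_b(x')-hx_i'\le F_b(v)-hv_i\le F_b(x^*)+98L^7\beta^2-2h\beta.$$

Thus $h\le98L^7\beta$.

In the forward experiment, given $(c_{N-1},\bar x)$, the vector $c_N$ is Gaussian with covariance $\tau^2I$. It is therefore bad for $i$ with probability at most

$$\frac{98L^7\beta}{\tau\sqrt{2\pi}}\le\frac\eta n.$$

Sum over $i$ and apply Lemma 5. ∎

To count operations we use exact real arithmetic, including square roots and the sampling in Step 1. Evaluations of $F_c$, $g$ and their first two derivatives are supplied by an oracle. We use one standard fact [16]: for any symmetric $H$, a point of a Euclidean ball of radius $\rho$ centered at the origin which minimizes $p^Td+\frac12d^THd$ up to an error $\epsilon'$ can be computed with a number of operations polynomial in $n$ and $\log(2+(\|p\|\rho+\|H\|\rho^2)/\epsilon')$.

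**Theorem 3** *Assume* (A1)-(A4), *and use Rule* II *with $T=\lceil P^{C_0}\rceil$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, problem* (1) *has a strict local minimizer $x^*$ whose K-K-T point $w^*=(x^*,y^*,z^*)$ satisfies* (i)-(iii).

(i) *We have $x_i^*+z_i^*\ge P^{-C}$ for all $i\le q$. On the tangent space of the active constraints,*

$$d^T\nabla_x^2K(w^*)d\ge2P^{-2}\|d\|^2.$$

*Moreover $\|\nabla r(w^*)^{-1}\|\le P^C$.*

(ii) *The iterates* (5) *satisfy $\|w^{(k)}-w^*\|\le2^{-2^k}$ for all $k\ge0$. Each iteration costs one evaluation of $r$ and $\nabla r$, two matrix products and $O(n^2)$ further operations.*

(iii) *The pair $(w^{(0)},V^{(0)})$ is obtained with at most $P^C$ evaluations and subproblems* (6). *The number of arithmetic operations, including those for the subproblems, is at most $P^{C(q+1)}$.*

Proof. By Theorem 1 and Lemma 6, with probability at least $1-35\eta\ge1-\delta$ we have $\|c\|\le\kappa$, (10), and $x_i^*+z_i^*>\beta$ for all $i\le q$. We work on this event.

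(i) Let $I^*=\{i\le q:x_i^*=0\}$ and $H=\nabla_x^2K(w^*)$. The tangent space is

$$\mathcal T=\{d:\ \nabla g(x^*)d=0,\ d_i=0\ (i\in I^*)\}.$$

For $d\in\mathcal T$ and small $s$, Lemma 2 gives a point $v(s)=x^*+sd+O(s^2)$ of $X$ whose coordinates in $I^*$ vanish. By (14),

$$F_c(v(s))-F_c(x^*)=\tfrac12s^2d^THd+o(s^2).$$

Hence (10) gives $d^THd\ge2P^{-2}\|d\|^2$.

Now suppose that $\nabla r(w^*)(d,u,v)=(a,b,h)$, where the right side has norm at most one. Explicitly, with all matrices evaluated at $x^*$,

$$Hd+\nabla g^Tu-v=a,\qquad\nabla g\,d=b,\qquad z_i^*d_i+x_i^*v_i=h_i\quad(i\le q).$$

The last equations give $|d_i|\le1/\beta$ for $i\in I^*$ and $|v_i|\le1/\beta$ for $i\notin I^*$. Let $d'$ agree with $d$ on $I^*$ and vanish elsewhere, and put

$$d^0=d'+G^+(b-\nabla g\,d').$$

Then $\|d^0\|\lesssim1/\tau$ and $d^1=d-d^0\in\mathcal T$. Multiplying the first equation by $(d^1)^T$ gives

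$$2P^{-2}\|d^1\|^2\le(d^1)^T(a-Hd^0)+\sum_{i\notin I^*}d_i^1v_i.$$

Thus $\|d\|\lesssim1/\tau$. Next, $u=(G^+)^T(a-Hd+v)$, and by (3) the entries $v_i$ with $i\in I^*$ do not occur in this expression. Hence $\|u\|\lesssim1/\tau$. The first equation then gives $\|v\|\lesssim1/\tau$. We have proved

$$\|\nabla r(w^*)^{-1}\|\lesssim1/\tau.\tag{15}$$

Since $1/\tau\le P\sqrt T$, statement (i) follows.

(ii) We have $\|\hat x-\bar x\|\le3\Delta/4$. By Lemma 2, some $\tilde x\in Z$ satisfies $\|\tilde x-\hat x\|\le2L\tau^3$. As $x^*\in B(\bar x,\Delta/4)$, estimate (7) gives $F_c(\tilde x)-F_c(x^*)\lesssim\tau^3$. By (10),

$$\|\hat x-x^*\|\lesssim\tau^{3/2}.$$

In particular $I^*\subset W(\hat x)$, so $G^+(\hat x)^Tz^*=0$ and

$$y^*-\hat y=G^+(\hat x)^T\big(\nabla F_c(\hat x)+\nabla g(\hat x)^Ty^*-z^*\big).$$

By (14), this has norm $\lesssim\tau^{3/2}$. The same bound follows for $\hat z-z^*$. Thus $\|w^{(0)}-w^*\|\lesssim\tau^{3/2}$.

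On $B(w^*,1/2)$, the norm and the Lipschitz constant of $\nabla r$ are $\lesssim1$. By (15), we may take $M_1\lesssim1/\tau$ and $M_2\lesssim1$ in Lemma 3. Then

$$M_1M_2\|w^{(0)}-w^*\|\lesssim\tau^{1/2},$$

which is at most $1/162$ for large $C_0$. It follows that $\|(J^{(0)})^{-1}\|\le2M_1$. The initial matrix in Step 3′ therefore satisfies $\|I-VJ^{(0)}\|\le1-P^{-C'}$ for an absolute constant $C'$. Each repetition squares $I-VJ^{(0)}$, so $\|I-V^{(0)}J^{(0)}\|\le1/162$ for large $C_1$. Lemma 3 now applies. The cost of an iteration is read off from (5), since $m,q\le n$.

(iii) There are at most $T$ subproblems, each followed by $O(\log P)$ iterations of (4). It remains to solve (6) to the accuracy required in Rule II.

Let $d$ be feasible with $\|d\|\le3\rho/2$. Let $a$ be the vector supported on $W(x)$ whose addition rounds these coordinates of $d$ up to multiples of $\tau^4$. By (3), the vector

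$$d+(I-G^+(x)\nabla g(x))a$$

is feasible for (6) and has the rounded coordinates. Its value differs from $Q(d)$ by $\lesssim\tau^4$, hence by at most $\tau^3/2$.

It therefore suffices to try the at most $(5\Delta/\tau^4)^q$ grid values of $(d_i)_{i\in W(x)}$. For each of them, the remaining feasible set is empty or is a ball in an affine subspace. We minimize $Q$ on it to accuracy $\tau^3/2$ by the fact quoted above. This gives the stated bound. ∎

The case $m=q=0$ deserves a separate statement. Here we may translate $x^\circ$ to the origin, and (A4) is void.

**Corollary** *Let $X=\mathbf R^n$ and assume* (A1)-(A3). *For $\varepsilon\le1/4$, the algorithm uses*

$$P^{O(1)}+O(n^3\log\log(1/\varepsilon))$$

*evaluations and arithmetic operations. With probability at least $1-\delta$ it returns a point within distance $\varepsilon$ of a point $x^*$ with*

$$\nabla F_c(x^*)=0,\qquad\nabla^2F_c(x^*)\succeq2P^{-2}I.$$

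**Remarks.** (i) The point $x^*$ is an exact local minimizer of the given instance $F_c$. The random walk leaves no perturbation in the answer. We make no claim of global optimality, and no claim about Newton's method applied to $F_c$ without the walk.

(ii) When $q$ grows with $n$, the numbers of evaluations and subproblems and the norm of the inverse Jacobian remain polynomial. However, (6) is then a nonconvex quadratic problem with many inequalities, and we have not proved a polynomial bound on the arithmetic cost.

(iii) The exponents are large and have not been optimized. The theorems establish polynomial bounds, and the stated values of $T$ are not proposed for practical use.
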